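# Convex Learning with Symmetric Label Noise: When It Is Safe to Be Unhinged

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over any function class, minimising the unhinged loss gives the same classifiers with and without symmetric label noise (van Rooyen et al., 2015a). Those classifiers can still be worse than random guessing, even with a universal kernel. We ask which symmetric convex classes are *safe*, meaning that this never happens, and prove that they are exactly the classes closed under soft thresholding. Safety also gives accuracy: with an added sup-norm penalty, a safe class competes with its best margin error, with leading constant one.

We then determine what safety costs. In $d$ dimensions, a universal class defined by an $L^p$ regulariser, $p\ge2$, can be safe if and only if $p>d$. Yet every bounded class has a safe convex enlargement whose Rademacher complexity on $n$ points is larger by only $O(\sqrt{\log n/n})$, in any dimension. The unavoidable cost is computational. If noisy parity is sufficiently hard, then convex classes that contain the linear scorers and are both statistically and computationally efficient have worst-case error arbitrarily close to one.

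## 1 Robustness without accuracy

In learning with symmetric label noise (SLN), each training label is flipped with an unknown probability $\rho<1/2$, and the learner is judged on clean data. Long and Servedio (2010) showed that such noise can reduce any convex potential minimiser over linear scorers to random guessing. Van Rooyen et al. (2015a) responded with the *unhinged loss* $1-yv$, whose minimisers over any function class do not depend on $\rho$. Over a kernel ball, the minimiser is the centroid classifier, which is cheap to compute and to estimate.

An unchanged classifier need not be a good one. Van Rooyen et al. (2015a, Appendix G) gave separable data that the linear unhinged minimiser fails to separate, and Long and Servedio (2022) gave separable data on which its error is $1/2$. Since robustness holds for every function class, one is free to look for a better class. We therefore ask: *over which convex classes is the unhinged classifier never worse than random guessing?* We call such classes *safe*.

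We show that a class is safe exactly when it is closed under soft thresholding (Proposition 1), and that this modest guarantee can be upgraded to a margin bound (Proposition 2). A universal $L^p$ regulariser with $p\geq2$ can be safe precisely when $p$ exceeds the dimension (Proposition 4). This suggests a curse of dimensionality, but there is none: the smallest safe class containing a given class has almost the same Rademacher complexity (Proposition 5). The obstacle is computation. Under a hardness assumption on noisy parity, no efficient family of convex classes containing the linear scorers can even guarantee error below $99\%$ (Proposition 6).

Invariance under truncation is an old theme in potential theory, and several of our tools are borrowed; Appendix B gives their sources. To our knowledge, the characterisation of safe classes, the threshold for general $L^p$ regularisers, and the statistical and computational bounds for safety are new.

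## 2 Background and problem setup

Let $\mathcal X$ be a compact metric space, and let $(X,Y)\sim D$ take values in $\mathcal X\times\{\pm1\}$. We write $\mathbb B^d$ for the closed Euclidean unit ball of $\mathbb R^d$.

### 2.1 Scorers, classes, and risks

Throughout, a *class* is a nonempty compact convex set $\mathcal F\subset C(\mathcal X)$ with $\mathcal F=-\mathcal F$. The unit ball of the reproducing kernel Hilbert space of a continuous kernel is an example. A class is *universal* if its span is dense in $C(\mathcal X)$. Its associated regulariser is
$$\|f\|_{\mathcal F}=\inf\{c>0: f\in c\mathcal F\}\in[0,\infty].$$

We put $\operatorname{sign}(0)=0$, so that a zero score counts as half an error. The zero-one and unhinged risks of a scorer $s$ are
$$\mathbb L^D_{01}(s)=\tfrac12-\tfrac12\,\mathbb E[Y\operatorname{sign}s(X)],\qquad \mathbb L^D_{\rm unh}(s)=1-\mathbb E[Ys(X)].$$
Let $\operatorname{Opt}(D,\mathcal F)$ be the set of unhinged minimisers in $\mathcal F$. These are the scorers that attain the correlation
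$$c_D(\mathcal F)=\max_{f\in\mathcal F}\mathbb E[Yf(X)]\ge0 .$$

On a sample $x_1,\dots,x_n$, the Rademacher complexity of $\mathcal F$ is
$$\mathcal R_n(\mathcal F)=\mathbb E_\sigma\max_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(x_i),$$
where the $\sigma_i$ are independent uniform signs. It controls the estimation error of the unhinged risk (van Rooyen et al., 2015a, Appendix D).

### 2.2 The unhinged loss under symmetric label noise

Let $\bar D$ be $D$ with labels flipped at rate $\rho\in[0,1/2)$. Flipping multiplies every correlation $\mathbb E[Yf(X)]$ by $1-2\rho$. Hence
$$\operatorname{Opt}(\bar D,\mathcal F)=\operatorname{Opt}(D,\mathcal F).\tag{1}$$
Every statement below about the clean error of unhinged minimisers therefore holds at all noise rates simultaneously.

## 3 Safety: formalisation

### 3.1 Safe classes: a formal definition

**Definition 1 (Safety).** The *worst-case error* of a class is
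$$\operatorname{err}(\mathcal F)=\sup_D\ \sup_{s\in\operatorname{Opt}(D,\mathcal F)}\mathbb L^D_{01}(s).$$
The class is *safe* if $\operatorname{err}(\mathcal F)=1/2$.

No smaller value is possible, since the labels may be fair coins. Like the definition of SLN-robustness, this definition refers to all minimisers of the risk. If the class is universal and its norm is strictly convex, then the minimiser is unique unless the labels are fair coins.

One can always avoid losing to chance by adding a further step, such as validating the sign of the scorer or randomising its predictions. Safety asks whether convex minimisation followed by the usual sign rule is sound by itself.

### 3.2 A universal kernel need not be safe

Take $k(x,x')=e^{-(x-x')^2}$ on $[-1,1]$. Give mass $\delta/2$ to each of the labelled points $(1,+1)$ and $(-1,-1)$. Give mass $(1-\delta)/2$ to each of $(\epsilon,-1)$ and $(-\epsilon,+1)$. The unhinged minimiser is a positive multiple of the odd function $s(x)=\mathbb E[Yk(X,x)]$, and
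$$s(\epsilon)=2\delta\epsilon/e+O(\epsilon^2).$$
For small $\epsilon$, both heavy points are misclassified. The error is at least $1-\delta$, although the Bayes error is zero.

Weaker regularisation does not help, since it only rescales $s$. The suggestion that a universal kernel lets the unhinged loss recover the optimal classifier (van Rooyen et al., 2015a, §6.4) thus fails when the kernel is held fixed.

## 4 Safety: a soft-thresholding perspective

Definition 1 quantifies over distributions. We now replace it with a property of the class alone. All proofs are in Appendix A.

### 4.1 Characterising the safe classes

For $t\ge0$, *soft thresholding* is the map
$$S_t(v)=\operatorname{sign}(v)\max(|v|-t,0),$$
applied to scorers pointwise. It is 1-Lipschitz, and $S_t\circ S_u=S_{t+u}$. If $\operatorname{clip}$ denotes projection onto $[-1,1]$, then for $t>0$,
$$v-S_t(v)=t\operatorname{clip}(v/t).\tag{2}$$

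**Proposition 1.** *A class $\mathcal F$ is safe if and only if $S_t\mathcal F\subseteq\mathcal F$ for all $t\ge0$. If it is not safe, then some unhinged minimiser has error above $1/2$ on a finitely supported distribution with Bayes error zero.*

Since $S_t(cf)=cS_{t/c}f$ for $c>0$, an equivalent condition is that $\|S_tf\|_{\mathcal F}\le\|f\|_{\mathcal F}$ for all $f$ and $t$. For example, the 1-Lipschitz functions with values in $[-1,1]$ form a safe class. The linear class $\mathcal F_{\rm lin}=\{x\mapsto\langle w,x\rangle:|w|\le1\}$ on $\mathbb B^d$ is not safe.

### 4.2 Safe classes yield accurate classifiers

Given a class $\mathcal G$ and $\lambda>0$, define the class
$$\mathcal G_\lambda=\{f:\|f\|_\infty+\lambda\|f\|_{\mathcal G}\le1\}\subseteq\lambda^{-1}\mathcal G .$$

**Proposition 2.** *Let $\mathcal G$ be safe. For every $D$, every $\rho\in[0,1/2)$, and every $s\in\operatorname{Opt}(\bar D,\mathcal G_\lambda)$,*
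$$\mathbb L^D_{01}(s)\le\inf_{f\in\mathcal G,\ \gamma>0}\Big\{\mathbb P_D\big(Yf(X)<\gamma\big)+\frac\lambda\gamma\Big\}.$$

The learner knows neither $\rho$ nor $\gamma$, and the data need not be separable. The leading constant is one. By comparison, the usual bound $\mathbb L_{01}\le\mathbb L_{\rm unh}$ for scorers bounded by one (van Rooyen et al., 2015b), applied to a convex hull of clipped scorers, gives twice the margin error.

### 4.3 A certificate of failure

To prove that the worst-case error is close to one, we use the following bound.

**Proposition 3.** *For every class $\mathcal F$, distribution $D$, scorer $f\in\mathcal F$, and $\gamma>0$,*
$$\operatorname{err}(\mathcal F)\ge\frac{\mathbb P_D(Yf(X)>\gamma)}{1+2c_D(\mathcal F)/\gamma}.$$

It thus suffices to find labels that one scorer mostly predicts with margin $\gamma$, while every scorer has correlation much smaller than $\gamma$.

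## 5 Kernels and $L^p$ regularisers: safety requires $p>d$

An *$L^p$ class* is the image of the unit ball of a closed subspace $W\subseteq L^p(\mu)$ under a compact linear map $W\to C(\mathcal X)$. For $p=2$, this covers the balls of all continuous kernels. For general $p$, it covers $\ell_p$-regularised linear models on continuous feature maps into $\ell_{p/(p-1)}$. It also covers $L^p$ penalties on derivatives or differences of the scorer, whenever the resulting ball is compact.

**Proposition 4.** *Let $\mathcal X=\mathbb B^d$ and $2\le p<\infty$.*

*(a) If $p>d$, some universal $L^p$ class is safe.*

*(b) If $p\le d$, no universal $L^p$ class is safe.*

*(c) If $p\le d-1$, every universal $L^p$ class has worst-case error $1$.*

Part (a) is attained by a Sobolev ball. Parts (b) and (c) assume no smoothness or symmetry of the features, so no design of features can lower the threshold. The norms involved are strictly convex, so the failures are not caused by ties between minimisers.

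## 6 The safe hull: a convex, safe, statistically efficient class

The safe classes seen so far contain a ball of Lipschitz functions. Their worst-case Rademacher complexity is therefore at least of order $n^{-1/d}$. We now show that this slow rate is avoidable.

**Definition 2 (Safe hull).** The *safe hull* $\operatorname{sh}(\mathcal F)$ is the smallest closed convex subset of $C(\mathcal X)$ that contains $\mathcal F$ and is closed under every $S_t$.

Averaging and soft thresholding preserve uniform bounds and moduli of continuity, so the hull is compact by the Arzelà–Ascoli theorem. It is symmetric because $S_t$ is odd. By Proposition 1, it is the smallest safe class containing $\mathcal F$.

The hull contains networks of arbitrary width and depth, with a separate threshold at each node. Even so, it is barely more complex than $\mathcal F$.

**Proposition 5.** *Let $\mathcal F$ be a class of scorers with values in $[-1,1]$. On every sample of size $n$,*
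$$\mathcal R_n(\operatorname{sh}(\mathcal F))\le\mathcal R_n(\mathcal F)+\frac{4+2\sqrt{\log n}}{\sqrt n}.$$

For example, let $\mathcal F$ be the unit ball of a continuous kernel with $k(x,x)\le1$, so that $\mathcal R_n(\mathcal F)\le1/\sqrt n$. Put $\mathcal G=\operatorname{sh}(\mathcal F)$. Unhinged minimisation over $\mathcal G_\lambda$ is then a convex, SLN-robust learner. By Proposition 2, its error exceeds the $\gamma$-margin error of any scorer in $\mathcal F$ by at most $\lambda/\gamma$. In every dimension,
$$\mathcal R_n(\mathcal G_\lambda)\le\frac{5+2\sqrt{\log n}}{\lambda\sqrt n}.$$

These two guarantees concern different quantities. The error bound is for exact minimisers of the risk, while the complexity bound governs estimation of the unhinged risk. We do not claim uniform convergence of the zero-one risk.

## 7 Safety: a computational–statistical tradeoff

Van Rooyen et al. (2015a, §3.3) proposed the unhinged loss as a way around an apparent tradeoff between computation and sample size. That tradeoff returns once we ask for any constant bound below one on the worst-case error.

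Call a family of classes $\mathcal F_d$ on $\mathbb B^d$:

- *statistically efficient* if $\mathcal R_n(\mathcal F_d)\le Cd^an^{-b}$ on all samples, for some constants $C,a,b>0$;
- *computationally efficient* if the minimum empirical unhinged risk can be approximated within $\alpha$ in time polynomial in the input size and $1/\alpha$.

In the *noisy parity problem*, one receives independent examples $(z,y)$ with $z$ uniform on $\{\pm1\}^m$. One must decide whether $y$ is an independent fair coin, or is $\prod_{i\in I}z_i$ flipped at rate $\rho$ for some unknown set $I$. For constant $\rho>0$, the best running time we know of is $2^{O(m/\log m)}$ (Blum et al., 2003).

**Proposition 6.** *Let $\mathcal F_d\supseteq\mathcal F_{\rm lin}$ be a statistically and computationally efficient family. Then either $\limsup_{d\to\infty}\operatorname{err}(\mathcal F_d)=1$, or, for every fixed $\rho<1/2$, the noisy parity problem can be solved with probability at least $0.9$ in time $2^{O(\sqrt m\log m)}$.*

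Any two of the three properties can be had together:

| Class containing $\mathcal F_{\rm lin}$ | Safe | Statistically efficient | Computationally efficient |
|---|---|---|---|
| $\mathcal F_{\rm lin}$ | no | yes | yes, in closed form |
| Bounded Lipschitz ball | yes | no | yes, by linear programming |
| $\operatorname{sh}(\mathcal F_{\rm lin})$ | yes | yes | no, unless noisy parity has such an algorithm |

## 8 Conclusion and future work

The unhinged classifier is never worse than chance exactly when its class is closed under soft thresholding. This closure leads to accurate classifiers and adds almost nothing to the Rademacher complexity. It rules out universal $L^p$ regularisers with $2\le p\le d$. Under a hardness assumption on noisy parity, it also rules out all efficient convex families containing the linear scorers.

For $d-1<p\le d$, we have shown that the worst-case error exceeds $1/2$, but have not determined its value. We have not treated $p<2$, or strongly convex regularisers in general. We also do not know whether the logarithm in Proposition 5 is necessary.

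## A Proofs of results in main body

### Proof of Proposition 1

($\Leftarrow$) Let $s\in\operatorname{Opt}(D,\mathcal F)$. Since $S_ts\in\mathcal F$, optimality and (2) give $\mathbb E[Y\operatorname{clip}(s(X)/t)]\ge0$. Letting $t\downarrow0$ and using dominated convergence gives $\mathbb E[Y\operatorname{sign}s(X)]\ge0$.

($\Rightarrow$) Assume only that all minimisers have error at most $1/2$ on finitely supported distributions with deterministic labels. Fix a finite set $Z\subseteq\mathcal X$, and let $K\subset\mathbb R^Z$ be the restriction of $\mathcal F$ to $Z$. For nonzero $\nu\in\mathbb R^Z$, apply the assumption to the distribution with mass $|\nu_z|/\|\nu\|_1$ at $(z,\operatorname{sign}\nu_z)$. This gives
$$v\text{ maximises }\langle\nu,\cdot\rangle\text{ over }K\quad\Longrightarrow\quad\langle\nu,\operatorname{sign}v\rangle\ge0.\tag{3}$$
The implication is trivial for $\nu=0$.

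Fix a nonzero $u\in K$, and let $L$ be the space of vectors that vanish wherever $u$ does. Take $t>0$ such that $t\sqrt{|Z|}$ is smaller than every nonzero $|u_z|$. Then $S_tu=u-t\operatorname{sign}u$.

Let $v$ be the Euclidean projection of $S_tu$ onto $K\cap L$, and put $\xi=S_tu-v$. Projection is nonexpansive and fixes $u$, so $|v-u|\le t\sqrt{|Z|}$. Since $v\in L$, it follows that $\operatorname{sign}v=\operatorname{sign}u$.

The vector $\xi$ is an outer normal to $K\cap L$ at $v$. By symmetry, $0$ lies in the relative interior of $K$, and it also lies in $L$. The normal cone of $K\cap L$ at $v$ is therefore the sum of the normal cone of $K$ and $L^\perp$ (Rockafellar, 1970, Corollary 23.8.1). So there is $\nu\in\xi+L^\perp$ such that $v$ maximises $\langle\nu,\cdot\rangle$ over $K$. By (3),
$$\langle\xi,\operatorname{sign}u\rangle=\langle\nu,\operatorname{sign}v\rangle\ge0.$$
Consequently,
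$$|\xi|^2=\langle\xi,u-v\rangle-t\langle\xi,\operatorname{sign}u\rangle\le0 .$$
Thus $S_tu\in K$ for all sufficiently small $t$. This also holds for $u=0$.

Let $T=\sup\{t:S_ru\in K\text{ for all }r\le t\}$. If $T$ were finite, then $S_Tu\in K$ by closedness, and applying the above to $S_Tu$ would contradict the definition of $T$. Hence $S_tK\subseteq K$ for all $t$.

For $f\in\mathcal F$, the function $S_tf$ therefore agrees on each finite set with some member of $\mathcal F$. Compactness and the finite intersection property give $S_tf\in\mathcal F$. ∎

### Proof of Proposition 2

By (1), we may take $\rho=0$. Write $N(g)=\|g\|_\infty+\lambda\|g\|_{\mathcal G}$ and $c=c_D(\mathcal G_\lambda)$. Then $0\le c\le1$, and $\mathbb E[Yg(X)]\le cN(g)$ whenever $N(g)<\infty$.

Suppose $s\ne0$ and $0<t\le\|s\|_\infty$. Soft thresholding lowers the sup norm by $t$ and does not increase $\|\cdot\|_{\mathcal G}$. Hence $N(S_ts)\le1-t$, and by (2),
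$$\mathbb E[Y\operatorname{clip}(s(X)/t)]=\frac{c-\mathbb E[YS_ts(X)]}{t}\ge c .$$
Letting $t\downarrow0$ gives $\mathbb L^D_{01}(s)\le(1-c)/2$. This also holds when $s=0$, since then $c=0$.

Now fix $f\in\mathcal G$ and $\gamma>0$. The function $g=\operatorname{clip}(f/\gamma)=(f-S_\gamma f)/\gamma$ satisfies $N(g)\le1+2\lambda/\gamma$. Therefore
$$1-2\,\mathbb P(Yf(X)<\gamma)\le\mathbb E[Yg(X)]\le c+2\lambda/\gamma .$$
Combining the two bounds proves the claim. ∎

### Proof of Proposition 3

Write $c=c_D(\mathcal F)$. If $c=0$, symmetry implies that every scorer has zero correlation. Then $f$ is itself a minimiser for $D$ with its labels reversed, and the bound follows.

Otherwise, put $\alpha=2c/\gamma$, and let $s$ minimise
$$g\mapsto\mathbb E_D[Yg(X)]+\alpha\|g-f\|_\infty$$
over $\mathcal F$. Comparison with $g=f$ gives $\alpha\|s-f\|_\infty\le2c$, so $\|s-f\|_\infty\le\gamma$.

By the subdifferential sum rule and the Riesz representation theorem, there is a signed measure $\nu$ of total variation at most one such that $s$ minimises $\mathbb E_D[Yg(X)]+\alpha\int g\,d\nu$ over $\mathcal F$. We can write $\int g\,d\nu=\mathbb E_{D'}[Yg(X)]$ for a distribution $D'$. To do so, label the positive and negative parts of $\nu$ by their signs, and give any remaining mass fair-coin labels.

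Reverse all labels in $(D+\alpha D')/(1+\alpha)$. The scorer $s$ is an unhinged minimiser for the resulting distribution. It errs on every example that came from $D$ with $Yf(X)>\gamma$, since there $Ys(X)>0$ before the reversal. ∎

### Proof of Proposition 4

**(a)** Take the Sobolev ball
$$\mathcal F=\Big\{f:\int_{\mathbb B^d}\Big(|f|^p+\sum_i|\partial_if|^p\Big)\le1\Big\}.$$
The map $f\mapsto(f,\nabla f)$ identifies $W^{1,p}$ with a closed subspace of an $L^p$ space. For $p>d$, this space embeds compactly in $C(\mathbb B^d)$ by Morrey's inequality. It contains the polynomials, so $\mathcal F$ is a universal $L^p$ class. Finally, $|S_tf|\le|f|$ and $|\partial_iS_tf|\le|\partial_if|$ almost everywhere, so Proposition 1 applies.

**Setup for (b) and (c).** Here $d\ge2$. Let $V$ be the span of $\mathcal F$, let $q=p/(p-1)$, and let $B=\{z\in\mathbb R^d:|z|\le1/2\}$.

For (b), put $f_0=1$. For (c), choose $f_0\in V$ with $f_0\ge1$. By universality, there are $f_1,\dots,f_d\in V$ such that $F=(f_1,\dots,f_d)/f_0$ satisfies $|F(x)-x|\le1/2$ everywhere. For $z\in B$, the map $x\mapsto z+x-F(x)$ sends $\mathbb B^d$ into itself. Brouwer's theorem then gives a solution of $F(x)=z$. Let $x(z)$ be the lexicographically least solution, which is a Borel function of $z$.

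Fix $\epsilon\in(0,1/2)$, and let $\chi_0=\mathbf 1_{(1,2)}-\mathbf 1_{(-2,-1)}$. Choose a smooth compactly supported $\varphi$ with integral one and vanishing moments of orders $1,\dots,d$. Set
$$\chi=\chi_0-\chi_0*\varphi_R,\qquad\varphi_R(v)=\varphi(v/R)/R.$$
Then $\chi$ is bounded and compactly supported, and its moments of orders $0,\dots,d$ vanish. Since $\int\chi_0=0$, we have $\|\chi_0*\varphi_R\|_1=O(1/R)$. Fix $R$ so that $\|\chi-\chi_0\|_1\le\epsilon$.

For a unit vector $\theta$, $a\in\mathbb R$ and $\tau>0$, define
$$N_\tau(\theta,a)=\max_{g\in\mathcal F}\ \frac1\tau\int_B\chi(v)\,g(x(z))\,dz,\qquad v=\frac{\langle\theta,z\rangle-a}{\tau}.\tag{4}$$
Lemma 8 below shows that, as $\tau\downarrow0$,
$$\|N_\tau\|_{L^q(\mathbb S^{d-1}\times\mathbb R)}=o\big(\tau^{(d-1)/p}\big).\tag{5}$$

Let $\omega(a)$ be the volume of the section of $B$ at distance $a$ from the origin. It is continuous, and positive on $J=[1/8,1/4]$. For any fixed bounded, compactly supported $\psi$,
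$$\frac1\tau\int_B\psi(v)\,dz=\int\psi(v)\,\omega(a+\tau v)\,dv=\omega(a)\int\psi+o(1),\tag{6}$$
uniformly in $\theta$ and $a\in J$.

**(b)** Suppose $\mathcal F$ is safe. Put
$$f_\theta=\sum_{i=1}^d\theta_if_i,\qquad h_{\theta,a}=S_af_\theta-S_{a+\tau}f_\theta .$$
The norms $\|f_\theta\|_{\mathcal F}$ are bounded uniformly in $\theta$.

Let $a\in J$ and let $\tau$ be small. Wherever $\chi(v)\ne0$, we have $f_\theta(x(z))=a+\tau v>0$, and so $h_{\theta,a}(x(z))=\tau\operatorname{clip}(v)_+$. Also, $\int\chi(v)\operatorname{clip}(v)_+\,dv\ge1-\epsilon$. By (4) and (6), there is a constant $c>0$ such that
$$c\tau\le\|h_{\theta,a}\|_{\mathcal F}\,N_\tau(\theta,a).$$
Integrate over $\mathbb S^{d-1}\times J$. Hölder's inequality, Lemma 7 and (5) give
$$\tau=O(\tau^{1/p})\cdot o(\tau^{(d-1)/p})=o(\tau^{d/p}).$$
This is impossible when $p\le d$.

**(c)** Since $p\le d-1$, (5) lets us choose $(\theta,a)\in\mathbb S^{d-1}\times J$, depending on $\tau$, with $N_\tau(\theta,a)=o(\tau)$. Draw $z\in B$ with density proportional to $|\chi(v)|$, and let $D_\tau$ be the law of $(x(z),\operatorname{sign}\chi(v))$. By (6), the normaliser $\tau^{-1}\int_B|\chi(v)|\,dz$ is bounded away from zero. Hence $c_{D_\tau}(\mathcal F)=o(\tau)$.

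For a constant $C$ independent of $\tau$, the scorer
$$f=\frac1C\Big(\sum_{i=1}^d\theta_if_i-af_0\Big)$$
lies in $\mathcal F$. It satisfies $f(x(z))=f_0(x(z))\,\tau v/C$. Thus $Yf(X)>\tau/C$ whenever $\chi(v)\chi_0(v)>0$.

At all other $v$, we have $|\chi(v)|\le|\chi(v)-\chi_0(v)|$. Those $v$ carry $|\chi|$-mass at most $\epsilon$, while $\|\chi\|_1\ge1$. By (6),
$$\mathbb P_{D_\tau}(Yf(X)>\tau/C)\ge1-\epsilon-o(1).$$
Apply Proposition 3 with $\gamma=\tau/C$, and let $\tau\downarrow0$. This gives $\operatorname{err}(\mathcal F)\ge1-\epsilon$, and $\epsilon$ was arbitrary. ∎

### Proof of Proposition 5

Let $K\subseteq[-1,1]^n$ be the restriction of $\mathcal F$ to the sample, so that $0\in K$. All distances in this proof are in the sup norm. We repeatedly use that
$$\text{either}\quad S_tu=0\quad\text{or}\quad\|S_tu\|_\infty=\|u\|_\infty-t.\tag{7}$$

Fix $\delta>0$, and define
$$K_0=K,\qquad K_{m+1}=\operatorname{conv}(K\cup S_\delta K_m),\qquad K_\infty=\bigcup_mK_m .$$
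The sets $K_m$ increase, and $K_\infty$ is the smallest convex $S_\delta$-invariant set containing $K$. We bound the complexity of $K_m$, then show that $K_m$ approximates $K_\infty$, and finally that $K_\infty$ approximates the safe hull.

*Step 1: depth has logarithmic cost.* For $\kappa>0$ and bounded $A\subset\mathbb R^n$, put
$$Z(A)=\mathbb E_\sigma\exp\Big(\frac\kappa n\sup_{u\in A}\langle\sigma,u\rangle\Big).$$
We use the following contraction inequality (Ledoux and Talagrand, 1991, Equation 4.20). If $G$ is convex and increasing, and $\phi$ is 1-Lipschitz with $\phi(0)=0$, then
$$\mathbb E\,G\Big(\sup_{u\in A}\sum_i\sigma_i\phi(u_i)\Big)\le\mathbb E\,G\Big(\sup_{u\in A}\sum_i\sigma_iu_i\Big).$$
Convex hulls do not change $Z$, and $Z$ is subadditive over unions. Hence
$$Z(K_{m+1})\le Z(K)+Z(S_\delta K_m)\le Z(K)+Z(K_m),$$
and so $Z(K_m)\le(m+1)Z(K)$.

Changing one sign changes $n^{-1}\sup_{u\in K}\langle\sigma,u\rangle$ by at most $2/n$. The bounded differences inequality gives $\log Z(K)\le\kappa\mathcal R_n(K)+\kappa^2/(2n)$. Applying Jensen's inequality and optimising over $\kappa$ yields
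$$\mathcal R_n(K_m)\le\mathcal R_n(K)+\sqrt{2\log(m+1)/n}.\tag{8}$$

*Step 2: bounded depth suffices.* Let $e_m(u)=\operatorname{dist}(u,K_m)$, and consider
$$Q=\Big\{u:\delta\sum_{m\ge0}e_m(u)+\|u\|_\infty\le1\Big\}.$$
This set is convex and contains $K$. For $u\in Q$, we have $e_0(S_\delta u)\le1$ and $e_{m+1}(S_\delta u)\le e_m(u)$. So applying $S_\delta$ increases the first term in the definition of $Q$ by at most $\delta$. By (7), $Q$ is $S_\delta$-invariant, and hence contains $K_\infty$. Since $e_m$ is nonincreasing in $m$,
$$\operatorname{dist}(u,K_m)\le\frac1{(m+1)\delta}\qquad(u\in K_\infty).\tag{9}$$

*Step 3: one threshold simulates all thresholds.* For $0<t\le\delta$, put
$$M_t=(1-t/\delta)\,\mathrm{Id}+(t/\delta)S_\delta .$$
By convexity, $M_tK_\infty\subseteq K_\infty$.

For real $a,b$, let $\alpha=\operatorname{clip}(a/t)$ and $\beta=\operatorname{clip}(b/\delta)$. By (2), $S_ta=a-t\alpha$ and $M_tb=b-t\beta$. Moreover,
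$$(a-b)(\alpha-\beta)\ge(a\alpha-|a|)+(b\beta-|b|)\ge-\frac t4-\frac\delta4\ge-\frac\delta2 .$$
Expanding the square gives
$$(S_ta-M_tb)^2\le(a-b)^2+t\delta+4t^2\le(a-b)^2+5t\delta .$$
Applying this in each coordinate, we obtain
$$\operatorname{dist}(S_tu,K_\infty)^2\le\operatorname{dist}(u,K_\infty)^2+5t\delta.\tag{10}$$

Now consider
$$Q'=\big\{u:\operatorname{dist}(u,K_\infty)^2+5\delta\|u\|_\infty\le5\delta\big\}.$$
This set is closed and convex, and contains $K$. By (7) and (10), it is invariant under $S_t$ for $t\le\delta$, and hence for all $t$ by composition. It therefore contains the restriction of $\operatorname{sh}(\mathcal F)$ to the sample. Every such restriction is within $\sqrt{5\delta}$ of $K_\infty$.

Combining this with (8) and (9),
$$\mathcal R_n(\operatorname{sh}(\mathcal F))\le\mathcal R_n(\mathcal F)+\sqrt{\frac{2\log(m+1)}n}+\frac1{(m+1)\delta}+\sqrt{5\delta}.$$
Take $\delta=1/n$ and $m+1=n^2$. ∎

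### Proof of Proposition 6

Suppose that $\operatorname{err}(\mathcal F_d)\le1-\epsilon$ for some $\epsilon>0$ and all large $d$. Given large $m$, put
$$r=\lceil\sqrt{2m/\epsilon}\,\rceil\le m,\qquad d=(m+1)^{r+1}.$$
Embed the cube in $\mathbb B^d$ by $x(z)=(1,z)^{\otimes(r+1)}/d$. Fix $I$, and let $D$ be the law of $(x(z),\prod_{i\in I}z_i)$ for uniform $z$.

*A linear scorer predicts most labels.* Write $u=\sum_{i\in I}z_i$, so that the label is $(-1)^{(|I|-u)/2}$. Let
$$P(u)=\pm\prod_j(u-j),$$
where $j$ ranges over the integers in $[-r,r]$ whose parity differs from that of $|I|$. At attainable values of $u$, this is a nonzero integer. Its sign alternates as $u$ moves through $[-r,r]$ in steps of two. With the correct overall sign, $YP(u)\ge1$ whenever $|u|\le r$. By Chebyshev's inequality, this event has probability at least $1-\epsilon/2$.

There are at most $r+1$ factors. Each is the inner product of $(1,z)$ with a vector of norm at most $\sqrt{r^2+m}\le m+1$. Padding with factors equal to one gives
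$$P(u)=\langle w,(1,z)^{\otimes(r+1)}\rangle,\qquad|w|\le d.$$
Thus some $f\in\mathcal F_{\rm lin}$ satisfies $f(x(z))=P(u)/d^2$.

*Some scorer correlates with the labels.* Proposition 3, with $\gamma=1/(2d^2)$, gives
$$1+\frac{2c_D(\mathcal F_d)}\gamma\ge\frac{1-\epsilon/2}{1-\epsilon}\ge1+\frac\epsilon2 .$$
So $c_D(\mathcal F_d)\ge\epsilon/(8d^2)$. Some $g\in\mathcal F_d$ therefore has correlation at least
$$\beta=(1-2\rho)\epsilon/(8d^2)$$
with the noisy labels. Statistical efficiency at $n=1$ gives $\|g\|_\infty\le Cd^a$.

*The test.* Draw $n$ examples, and let
$$\hat c=\max_{h\in\mathcal F_d}\frac1n\sum_iy_ih(x(z_i))\ge0.$$
Take $n$ to be a sufficiently large polynomial in $d$. In the parity case, Chebyshev's inequality applied to $g$ gives $\hat c\ge\beta/2$ with probability at least $0.9$. In the fair-coin case, $\mathbb E\hat c\le Cd^an^{-b}\le\beta/40$, so Markov's inequality gives $\hat c<\beta/4$ with probability at least $0.9$.

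The minimum empirical unhinged risk is $1-\hat c$. Approximating it within $\beta/10$ distinguishes the two cases, in time $\operatorname{poly}(d)=2^{O(\sqrt m\log m)}$. ∎

### A.1 Additional helper lemmas

**Lemma 7.** *Let $\mathcal F$ be a safe $L^p$ class, with $2\le p<\infty$. For every $f$ in its span and every $\tau>0$,*
$$\int_0^\infty\|S_af-S_{a+\tau}f\|_{\mathcal F}^p\,da\le2^{p-1}\tau\|f\|_{\mathcal F}^p .$$

*Proof.* Applying Clarkson's inequality to minimum-norm preimages of $g$ and $h$ in $W$ gives
$$\Big\|\frac{g+h}2\Big\|_{\mathcal F}^p+\Big\|\frac{g-h}2\Big\|_{\mathcal F}^p\le\frac{\|g\|_{\mathcal F}^p+\|h\|_{\mathcal F}^p}2 .$$
Take $g=S_af$ and $h=S_{a+\tau}f$. Checking the cases $|f|\le a+\tau$ and $|f|>a+\tau$ shows that $S_{\tau/2}((g+h)/2)=h$. Safety then gives $\|(g+h)/2\|_{\mathcal F}\ge\|h\|_{\mathcal F}$. Writing $G(a)=\|S_af\|_{\mathcal F}^p$, we obtain
$$\|S_af-S_{a+\tau}f\|_{\mathcal F}^p\le2^{p-1}\big(G(a)-G(a+\tau)\big).$$
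The left side is measurable because $\|\cdot\|_{\mathcal F}$ is lower semicontinuous. The function $G$ is nonincreasing and eventually zero. So the right side integrates to $2^{p-1}\int_0^\tau G\le2^{p-1}\tau G(0)$. ∎

**Lemma 8.** *For any $L^p$ class with $2\le p<\infty$, the function $N_\tau$ in (4) satisfies (5).*

*Proof.* For a function $u$ on $\mathbb R^d$, define
$$T_\tau u(\theta,a)=\frac1\tau\int\chi\Big(\frac{\langle\theta,z\rangle-a}\tau\Big)u(z)\,dz .$$

*Scalar estimates.* Fubini's theorem gives $\|T_\tau u\|_1\le C\|u\|_1$. The Fourier transform of $T_\tau u(\theta,\cdot)$ at $r$ is $\hat\chi(-\tau r)\hat u(r\theta)$. Plancherel's theorem and polar coordinates give
$$\|T_\tau u\|_2^2=C_d\,\tau^{d-1}\int b(\tau|\xi|)\,|\hat u(\xi)|^2\,d\xi,\qquad b(r)=r^{1-d}|\hat\chi(r)|^2 .$$
Since $\hat\chi$ is bounded and $\hat\chi(r)=O(r^{d+1})$ near zero, $b$ is bounded and tends to zero at the origin. Thus $\|T_\tau\|_{2\to2}\le C\tau^{(d-1)/2}$. By dominated convergence, $\|T_\tau u\|_2=o(\tau^{(d-1)/2})$ for each fixed $u\in L^1\cap L^2$.

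The Riesz–Thorin theorem now gives
$$\|T_\tau\|_{q\to q}\le C\tau^{(d-1)/p}.\tag{11}$$
For fixed $u\in L^1\cap L^2$, Hölder's inequality gives
$$\|T_\tau u\|_q\le\|T_\tau u\|_1^{1-2/p}\,\|T_\tau u\|_2^{2/p}=o(\tau^{(d-1)/p}).\tag{12}$$

*Vector-valued estimates.* By Tonelli's theorem, (11) also holds for simple functions with values in $L^q(\mu)$. Every element of $W^*$ has a norm-preserving extension in $L^q(\mu)$, and restriction to $W$ does not increase norms. So (11) holds for simple $W^*$-valued functions, and by density for all of $L^q(B;W^*)$.

By (12), $\|T_\tau U\|_q=o(\tau^{(d-1)/p})$ for each simple $U$. Density and (11) extend this to every $U\in L^q(B;W^*)$.

Finally, let $A:W\to C(\mathcal X)$ define the class, and let $\Phi(x)\in W^*$ be the functional $w\mapsto(Aw)(x)$. The map $\Phi$ is continuous because $\mathcal F$ is equicontinuous. Hence $U(z)=\Phi(x(z))$ belongs to $L^q(B;W^*)$. Since $N_\tau(\theta,a)=\|T_\tau U(\theta,a)\|_{W^*}$, the claim follows. ∎

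## B Additional relations to existing work

**Centroid classifiers.** Balcan et al. (2008) gave an early example of a centroid rule failing on separable data. A *randomised* rule that is linear in the kernel score has advantage proportional to a squared mean discrepancy, so it cannot lose to chance; see Bleakley and Ramdas (2026). The failures studied here arise from taking the sign.

**Potential theory.** The easy direction of Proposition 1 is an analogue of Kato's (1972) inequality. The equivalence is in the spirit of the contraction criteria of Beurling and Deny (1959) and their nonlinear versions (Cipriani and Grillo, 2003). Our converse adapts Nagumo's tangency argument for invariant sets. For kernel balls, the condition is closely related to the admissibility condition (A4) of Song et al. (2013), which they verified for the exponential and Brownian bridge kernels in one dimension.

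**Lower bounds.** The perturbation in Proposition 3 is that of Brøndsted and Rockafellar (1965). Lemma 7 is modelled on Maz'ya's truncation method, and Lemma 8 uses the classical smoothing property of the Radon transform. The threshold $p>d$ also appears for $p$-Laplacian regularisation in semi-supervised learning (El Alaoui et al., 2016), where it governs continuity for one particular regulariser. In Proposition 4, all scorers are already continuous and the features are arbitrary.

**Complexity of deep classes.** Applying contraction inside an exponential moment is the idea of Golowich et al. (2018). Their bound for $\ell_1$-constrained networks grows like the square root of the depth, which is unbounded in the safe hull. Reducing to a single threshold, by a Yosida-type approximation, is what makes our recursion additive.

**Hardness.** Kalai et al. (2008) related agnostic learning of halfspaces to noisy parity. Approximating parity by a low-degree polynomial threshold in such a reduction follows Daniely (2016). Testing a sample against random labels is the refutation viewpoint of Kothari and Livni (2018). For learning with Lipschitz classes by linear programming, see von Luxburg and Bousquet (2004).
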